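# Optimal Convex Regularisers for Maximum Marginal Likelihood Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study what maximum marginal likelihood estimation can achieve with convex, possibly non-differentiable, regularisers in linear Gaussian models. For any family of log-concave priors, we bound the risk of the tuned posterior mean by a constant multiple of the smallest expected loss of log marginal likelihood in the family, plus a complexity term. We then determine, up to logarithms and for every bounded class of signals, the smallest such loss that a log-concave prior can guarantee. The answer is an explicit function of the widths of the class. It is attained by a product of Moreau–Yosida approximations of uniform priors. A sharp threshold follows: log-concave posterior means reach the classical entropy rate on every convex class with entropy exponent at most $4/3$, whereas for each exponent in $(4/3,2)$ there are classes on which they all lose a polynomial factor.

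## 1 Introduction

Convex regularisers are a standard way of expressing sparsity, low rank or sharp edges in a Bayesian model. A regulariser $g_\theta$ defines a log-concave prior $\pi_\theta\propto e^{-g_\theta}$ on a latent signal. Its parameter is commonly set by maximum marginal likelihood estimation (MMLE),
$$\hat\theta\in\arg\max_{\theta\in\Theta}p_\theta(y),\qquad p_\theta(y)=\int p(y|x)\,\pi_\theta(\mathrm dx),$$
and the signal is then estimated by the posterior mean (Vidal et al., 2020).

Cordero Encinar, Crucinio and Akyildiz (2025) developed proximal interacting particle Langevin algorithms for this task, and used them to tune Laplace, total variation and nuclear-norm priors. Their theorems control the distance from the iterates to $\hat\theta$. They leave open how accurate the resulting reconstruction is, and which convex regulariser makes it most accurate.

Earlier answers are partial. Rousseau and Szabó (2017) derive contraction rates for MMLE from prior mass, testing and entropy conditions. Lassas and Siltanen (2004) and Castillo et al. (2015) exhibit failures of total variation and Laplace priors. Agapiou et al. (2021) and Agapiou and Wang (2024) prove that Laplace priors are optimal on sufficiently smooth Besov balls, and the latter show that Gaussian priors are not. When all priors are allowed, the best attainable marginal likelihood is governed by metric entropy (Yang and Barron, 1999; Mourtada, 2023).

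**Contribution.** We give the corresponding theory for log-concave priors, on arbitrary bounded classes of signals.

- We prove an oracle inequality for MMLE with absolute constants. It needs no smoothness, strong convexity or testing condition (Theorem 4.1).
- We determine the best marginal likelihood that convex regularisers can guarantee on any class, and construct priors that attain it (Theorem 4.2 and Corollary 4.3).
- We bound the risk from below for every tuning rule (Theorem 4.4), and identify $4/3$ as the critical entropy exponent (Theorem 4.5).
- For sparse and low-rank signals, we find how the best risk depends on the complexity of the family (Proposition 5.1).

Section 2 collects background and Section 3 constructs the priors. Section 4 states the results and Section 5 gives examples. Full proofs are in the appendices.

**Notation.** We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, $B$ for the unit ball and $P_E$ for the orthogonal projection onto $E$. The vector $Z$ is standard Gaussian in $\mathbb R^d$. The letters $c,C$ denote positive absolute constants that may change between occurrences. We set $\ell=\log(3d)$ and, for a signal class $T$, $L=\log(3d+\operatorname{diam}T)$. The symbols $\lesssim,\gtrsim$ hide constants and powers of $L$. The $k$-th largest eigenvalue of the covariance of $\mu$ is $v_k(\mu)$. Log-concave measures may be supported on affine subspaces.

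## 2 Background

### 2.1 MMLE in the Gaussian model

We observe $Y=x+Z$ for a fixed unknown $x\in\mathbb R^d$. A prior $\pi$ has marginal likelihood, or evidence, $p_\pi=\pi*\mathcal N(0,I)$. Its posterior $\nu_y$ has mean $m_\pi(y)$ and covariance $\Sigma_\pi(y)$.

**Definition 1 (Risk and evidence deficit).** Set
$$R(\pi,x)=\mathbb E\|m_\pi(Y)-x\|^2,\qquad D(\pi,x)=\mathrm{KL}\big(\mathcal N(x,I)\,\|\,p_\pi\big).$$
For bounded $T\subset\mathbb R^d$, let $\mathcal D(T)=\inf_\pi\sup_{x\in T}D(\pi,x)$, where the infimum is over log-concave probability measures.

Thus $D$ is the expected amount by which the log evidence falls short of the log likelihood of the truth. Minimising it over $\theta$ is the population version of MMLE.

**Remark 1.** This setting includes every linear model $Y=Hx+Z$, with the loss $\|H(\hat x-x)\|^2$ and with $HT$ in place of $T$. Indeed, the evidence depends only on the image of the prior under $H$, which is log-concave. Conversely, projecting a prior onto the range of $H$ preserves log-concavity and does not increase $D$ on that range.

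### 2.2 Log-concave measures

Let $\Lambda_\mu(\xi)=\log\int e^{\langle\xi,z\rangle}\mu(\mathrm dz)$, with Legendre transform $\Lambda_\mu^*$, and define
$$\mathcal M_q(\mu)=\{x:\Lambda_\mu^*(x)\le q\}.$$
By the variational formula for KL, this set contains the mean of every $\nu$ with $\mathrm{KL}(\nu\|\mu)\le q$. We use the following known facts.

**F1** (Brascamp–Lieb inequality). For log-concave $\pi$, each posterior satisfies $\operatorname{Var}_{\nu_y}f\le\mathbb E_{\nu_y}\|\nabla f\|^2$. Since $\nu_{y+\xi}\propto e^{\langle\xi,\cdot\rangle}\nu_y$, it follows that
$$\nabla m_\pi=\Sigma_\pi\preceq I,\qquad \mathrm{KL}(\nu_{y+\xi}\|\nu_y)\le\|\xi\|^2/2,\qquad \mathcal M_q(\nu_y)\subset m_\pi(y)+\sqrt{2q}\,B.$$

**F2** (Klartag, 2023). A log-concave $\mu$ on $\mathbb R^d$ has Poincaré constant at most $\kappa v_1(\mu)$, where $\kappa=C\ell\ge1$.

**F3** (Klartag and Lehec, 2025). A log-concave density on $\mathbb R^k$ with covariance $A$ is bounded by $C^k(\det A)^{-1/2}$. Hence there is $c_0\in(0,1]$ such that, if $A\succeq vI$, every ball of radius $\sqrt{c_0vk}$ has mass at most $e^{-k}$.

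**F4** (see Bobkov and Götze, 1999). For smooth integrable $f$, $\mathbb Ee^{f(Z)-\mathbb Ef(Z)}\le\mathbb Ee^{\|\nabla f(Z)\|^2}$. For 1-Lipschitz $g$ and $0\le u\le1/4$, $\mathbb Ee^{ug(Z)^2}\le e^{2u\mathbb Eg(Z)^2}$.

**F5** (McMullen, 1991). The Wills functional $W_\lambda(A)=\int\sup_{a\in A}\mathcal N(z|a,\lambda I)\,\mathrm dz$ of a compact convex set satisfies $\log W_\lambda(A)\le\lambda^{-1/2}\,\mathbb E\sup_{a\in A}\langle Z,a\rangle$.

### 2.3 Widths

**Definition 2 (Mixed widths).** For integers $k,s\ge1$, let
$$w_{k,s}(K)=\inf\{\delta:\ K\subset E+N+\delta B,\ \dim E<k,\ |N|\le2^{s-1}\},$$
where $E$ is a linear subspace and $N$ is a finite set. Define
$$\Psi(T)=\max_{1\le s\le k\le d}\ \min\big\{w_{k,s}(\operatorname{conv}T)^2,\ k^{1/3}s^{2/3}\big\}.$$

The numbers $e_s=w_{1,s}$ are the entropy numbers, and $w_{k,1}$ are the affine Kolmogorov widths.

## 3 Multiscale Moreau–Yosida Priors for MMLE

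The $\lambda$-Moreau–Yosida approximation of the uniform prior on a compact convex set $Q$ is
$$\pi_{Q,\lambda}(z)\propto\exp\big(-\operatorname{dist}(z,Q)^2/(2\lambda)\big).$$
Brosse et al. (2017) use it as a device for sampling. Here it is the prior itself, and $\lambda$ is chosen on statistical grounds. We apply it on orthogonal blocks of geometrically growing dimension, as Hardt and Talwar (2010) do with noise distributions in differential privacy.

Let $K=\operatorname{conv}T$, and let $p=2^J$, $J\ge0$, be the smallest power of two exceeding $\Psi(T)$. For $0\le j\le J$, set
$$k_j=4^jp,\qquad s_j=2^{-j}p,\qquad\lambda_j=2^{-j}.$$
Since $k_j^{1/3}s_j^{2/3}=p>\Psi(T)$, there is a subspace $E_j'$ of dimension less than $k_j$ such that $K$ lies within $\sqrt p$ of the union of $2^{s_j-1}$ translates of $E_j'$. If $k_j>d$, take $E_j'=\mathbb R^d$. Put $E_j=E_0'+\dots+E_j'$ and $F_j=E_{j+1}\cap E_j^\perp$, so that
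$$\mathbb R^d=E_0\oplus F_0\oplus\dots\oplus F_{J-1}\oplus E_J^\perp .$$
The prior $\pi_T$ is the product of the following factors.

- On $E_0$, use a Gaussian centred in $P_{E_0}K$ with covariance $(\operatorname{diam}T)^2I$.
- On $F_j$, use $\pi_{Q_j,\lambda_j}$. Here $Q_j$ is the convex hull of a $2\sqrt p$-net of $P_{F_j}K$ consisting of at most $2^{s_j-1}$ of its points.
- On $E_J^\perp$, use a point mass within $\sqrt p$ of every point of $P_{E_J^\perp}K$. Such a point exists because $s_J=1$.

## 4 Nonasymptotic analysis

### 4.1 Assumptions

**A1.** Each $\pi_\theta$, $\theta\in\Theta$, is a log-concave probability measure.

**A2.** For some $h\ge1$, there are at most $e^h$ parameters $\theta_j\in\Theta$ such that every $\theta$ satisfies $\pi_\theta\le e\,\pi_{\theta_j}$ for some $j$.

**A3.** The estimate $\hat\theta$ is measurable and $\log p_{\hat\theta}(Y)\ge\sup_\theta\log p_\theta(Y)-1$.

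We call $h$ the complexity of the family and write $\hat x=m_{\pi_{\hat\theta}}(Y)$.

**Remark 2.** Let $\pi_\theta\propto e^{-g_\theta}$ with $g_\theta=\sum_{i\le d_\theta}\theta_ig_i$ and $\theta\in[1/d,d]^{d_\theta}$, where each $g_i\ge0$ is convex and vanishes at zero. If $\theta'\le\theta\le(1+1/d)\theta'$ coordinatewise, then $g_\theta\ge g_{\theta'}$ and $g_\theta(z/(1+1/d))\le g_{\theta'}(z)$. A change of variables gives $\pi_\theta\le e\,\pi_{\theta'}$. A geometric grid therefore yields **A2** with $h=Cd_\theta\ell$.

### 4.2 The proof strategy

We first show that the evidence deficit controls the risk. For $\pi_T$, the deficit on the block $F_j$ is at most a constant times
$$\underbrace{\lambda_j^2\dim F_j}_{\text{spread}}+\underbrace{L\sqrt{ps_j/\lambda_j}}_{\text{normalisation}}+\underbrace{p}_{\text{approximation}}.$$
The choices in Section 3 make every term $O(Lp)$.

The lower bounds show that all log-concave priors face this balance. A deficit of $p$ forces $v_k\le C\sqrt{p/k}$ for $k\ge Cp$. It also forces $T$ to lie close to $\mathcal M_p(\pi)$. Appendix B bounds the mixed widths of that set in terms of $v_k$ alone.

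### 4.3 Nonasymptotic analysis of MMLE

**Theorem 4.1 (Oracle inequality).** *Let **A1**–**A3** hold, let $x\in\mathbb R^d$ and set $D_\star=\inf_\theta D(\pi_\theta,x)$. Then*
$$\mathbb E\|\hat x-x\|^2\le C(D_\star+h).$$
*Conversely, if $D_\star\ge Ch$, one log-concave prior can be added to the family so that the risk at $x$ is at least $D_\star/16$.*

See Appendix A for the proof. The converse shows that $D_\star$ is the best guarantee that survives enlargement of the family. It can be polynomially smaller than a bound based on prior mass. For $\pi=\mathcal N(0,\lambda I)$ and $\lambda\le1$, the deficit at zero has order $d\lambda^2$, while $-\log\int e^{-\|z\|^2/2}\mathrm d\pi$ has order $d\lambda$.

### 4.4 Nonasymptotic analysis of the optimal regulariser

**Theorem 4.2 (Optimal evidence).** *For every nonempty bounded $T\subset\mathbb R^d$,*
$$c\,\ell^{-4}\Psi(T)-1\ \le\ \mathcal D(T)\ \le\ \sup_{x\in T}D(\pi_T,x)\ \le\ CL^2\big(1+\Psi(T)\big).$$

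See Appendix C for the proof. To include tuning, let $\Psi_h(T)$ be the infimum of $\max_j\Psi(T_j)$ over all covers of $T$ by at most $e^h$ subsets $T_j$.

**Corollary 4.3.** *For every $T$ and $h\ge1$, some family satisfying **A1**–**A2** gives*
$$\sup_{x\in T}\mathbb E\|\hat x-x\|^2\le CL^2\big(1+\Psi_h(T)\big)+Ch.$$
*Every family satisfying **A1**–**A2** has $\sup_{x\in T}\inf_\theta D(\pi_\theta,x)\ge c\ell^{-4}\Psi_h(T)-2$.*

*Proof.* For the first claim, apply Theorems 4.1 and 4.2 to the priors $\pi_{T_j}$. For the second, suppose that $\inf_\theta D(\pi_\theta,\cdot)<p$ on $T$. By **A2**, the sets $\{x\in T:D(\pi_{\theta_j},x)\le p+1\}$ cover $T$. Apply Theorem 4.2 to each of them. ∎

We next bound the risk itself from below. Call a probability measure $\omega$ *$(k,s,\rho)$-spread* if it is supported in a ball of radius $\rho$ and
$$\omega\{x:\operatorname{dist}(x,A)\le\rho/10\}\le e^{-s}$$
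for every affine subspace $A$ of dimension less than $k$.

**Theorem 4.4 (Arbitrary tuning).** *Let $\omega$ be $(k,s,\rho)$-spread with $s\le k\le d$. Suppose that*
$$\rho^2\le c\,\ell^{-4}k^{1/3}s^{2/3},\qquad 1\le h\le c\min\{s,\rho^2\}.$$
*Fix at most $e^h$ log-concave priors. If an estimator $\tilde x$ always lies within distance $2$ of one of their posterior means, then*
$$\int\mathbb E\|\tilde x-x\|^2\,\omega(\mathrm dx)\ge c\rho^2.$$
*In particular, this holds for $\hat x$ under **A1**–**A3**.*

**Theorem 4.5 (The exponent $4/3$).** *Fix $0<\alpha<2$. Let $T$ be convex with $e_j(T)\le Aj^{-1/\alpha}$ for all $j$, where $A\ge1$. Then*
$$\sup_{x\in T}R(\pi_T,x)\lesssim\begin{cases}A^{2\alpha/(2+\alpha)},&\alpha\le4/3,\\ A^{\alpha/(3-\alpha)},&\alpha>4/3.\end{cases}$$
*For arbitrarily large $A$ there are such classes, of dimension polynomial in $A$, on which the matching lower bound holds for every log-concave prior. It also holds for MMLE over any family of polylogarithmic complexity. The hidden factors depend on $\alpha$.*

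Theorems 4.4 and 4.5 are proved in Appendix D.

### 4.5 Rate comparison

Table 1 compares worst-case squared errors, up to logarithms. Its first two rows refer to the hardest convex class with the given entropy bound. The middle column is attained by applying Theorem 4.1 to point masses on a net. The last two rows are established in Section 5.

**Table 1.** Best attainable risk.

| Class | Any estimator | Log-concave posterior mean |
|---|---|---|
| $e_j\le Aj^{-1/\alpha}$, $\alpha\le4/3$ | $A^{2\alpha/(2+\alpha)}$ | $A^{2\alpha/(2+\alpha)}$ |
| $e_j\le Aj^{-1/\alpha}$, $4/3<\alpha<2$ | $A^{2\alpha/(2+\alpha)}$ | $A^{\alpha/(3-\alpha)}$ |
| $\ell_1$ ball of radius $r$ in $\mathbb R^d$ | $r$ | $d^{1/5}r^{4/5}$ |
| Nuclear-norm ball of radius $r$ in $\mathbb R^{n\times n}$ | $r\sqrt n$ | $(nr)^{4/5}$ |

## 5 Examples

Let $T=\{x:g(x)\le r\}$ in one of two settings.

- **Sparse vectors.** Here $g$ is the $\ell_1$ norm, $d^{1/6}\le r\le d$ and $b=r$.
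- **Low-rank matrices.** Here $g$ is the nuclear norm on $\mathbb R^{n\times n}$, $d=n^2$, $n^{2/3}\le r\le n^{3/2}$ and $b=r\sqrt n$.

**Proposition 5.1.** *The smallest worst-case risk of $\hat x$ on $T$, over all families of complexity $h$, equals*
$$\max\Big\{b,\ \min\big\{d^{1/5}b^{4/5},\ b^2/h\big\}\Big\}$$
*up to powers of $\ell$. The family $\pi_\theta\propto e^{-\theta g}$, $\theta\in[1,d]$, which does not depend on $r$, has risk at most $C\ell\,d^{1/5}b^{4/5}$.*

See Appendix E for the proof. In denoising, therefore, the Laplace and nuclear-norm priors with one weight tuned by MMLE are as good as any fixed convex regulariser. By Remark 2, further weights give no polynomial gain until $d_\theta$ reaches about $b^{6/5}d^{-1/5}$.

## 6 Conclusion

In linear Gaussian models with known noise level, the mixed widths of a class determine the best evidence available to convex regularisers. MMLE converts that evidence into accuracy.

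Theorem 4.2 characterises the evidence deficit, which equals half the risk averaged over noise precisions in $(0,1)$ (Verdú, 2010). At a single noise level, our upper bound on the risk holds for every class. We have proved matching lower bounds only for the classes in Theorem 4.5 and Proposition 5.1. The construction of $\pi_T$ is not claimed to be computationally efficient, and the logarithmic factors are not optimised. Non-Gaussian likelihoods remain open.

## References

- Agapiou, Dashti and Helin (2021). Rates of contraction of posterior distributions based on $p$-exponential priors. *Bernoulli* 27.
- Agapiou and Wang (2024). Laplace priors and spatial inhomogeneity in Bayesian inverse problems. *Bernoulli* 30.
- Barndorff-Nielsen (1978). *Information and Exponential Families in Statistical Theory*. Wiley.
- Bobkov and Götze (1999). Exponential integrability and transportation cost related to logarithmic Sobolev inequalities. *J. Funct. Anal.* 163.
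- Bourgain, Pajor, Szarek and Tomczak-Jaegermann (1989). On the duality problem for entropy numbers of operators. *GAFA Seminar*.
- Brosse, Durmus, Moulines and Pereyra (2017). Sampling from a log-concave distribution with compact support with proximal Langevin Monte Carlo. *COLT*.
- Castillo, Schmidt-Hieber and van der Vaart (2015). Bayesian linear regression with sparse priors. *Ann. Statist.* 43.
- Cordero Encinar, Crucinio and Akyildiz (2025). Proximal interacting particle Langevin algorithms. *UAI*.
- Eldan and Ledoux (2020). A dimension-free reverse logarithmic Sobolev inequality and low-complexity functions in Gaussian space. *GAFA Seminar*.
- Guan (2024). A note on Bourgain's slicing problem. arXiv:2412.09075.
- Hardt and Talwar (2010). On the geometry of differential privacy. *STOC*.
- Kamath, Li, Singhal and Ullman (2019). Privately learning high-dimensional distributions. *COLT*.
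- Klartag (2023). Logarithmic bounds for isoperimetry and slices of convex sets. *Ars Inven. Anal.*
- Klartag and Lehec (2025). Affirmative resolution of Bourgain's slicing problem using Guan's bound. *Geom. Funct. Anal.* 35.
- Klartag and Ordentlich (2025). The strong data processing inequality under the heat flow. *IEEE Trans. Inf. Theory* 71.
- Lassas and Siltanen (2004). Can one use total variation prior for edge-preserving Bayesian inversion? *Inverse Problems* 20.
- McMullen (1991). Inequalities between intrinsic volumes. *Monatsh. Math.* 111.
- Mendelson, Milman and Paouris (2019). Generalized dual Sudakov minoration via dimension reduction: a program. *Studia Math.* 244.
- Mourtada (2023). Universal coding, intrinsic volumes, and metric complexity. arXiv:2303.07279.
- Rousseau and Szabó (2017). Asymptotic behaviour of the empirical Bayes posteriors associated to maximum marginal likelihood estimator. *Ann. Statist.* 45.
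- Schütt (1984). Entropy numbers of diagonal operators between symmetric Banach spaces. *J. Approx. Theory* 40.
- Tropp (2012). User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* 12.
- Verdú (2010). Mismatched estimation and relative entropy. *IEEE Trans. Inf. Theory* 56.
- Vidal, De Bortoli, Pereyra and Durmus (2020). Maximum likelihood estimation of regularization parameters in high-dimensional inverse problems: an empirical Bayesian approach, Part I. *SIAM J. Imaging Sci.* 13.
- Yang and Barron (1999). Information-theoretic determination of minimax rates of convergence. *Ann. Statist.* 27.
- A quantitative reverse Hargé inequality and applications in convex geometry. arXiv:2612.43060.

## A Theoretical Analysis of MMLE

### A.1 Risk and evidence

The second bound below is a reverse logarithmic Sobolev inequality; Eldan and Ledoux (2020) prove a related one. The ordering of indices in the proof follows Guan (2024).

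**Lemma A.1.** *For log-concave $\pi$ and every $x$,*
$$\mathbb E\|\Sigma_\pi(x+Z)\|_F^2\le13R(\pi,x),\qquad R(\pi,x)\le28D(\pi,x).$$

*Proof.* Translate so that $x=0$, and put $\psi(y)=\log\int e^{\langle y,z\rangle-\|z\|^2/2}\pi(\mathrm dz)$. Then $\mathbb Ee^{\psi(Z)}=1$, $D=-\mathbb E\psi(Z)$, $\nabla\psi=m$ and $\nabla^2\psi=\Sigma$.

Fix $y$. Let $X$ be a centred posterior draw, written in an eigenbasis of $\Sigma(y)$ with eigenvalues $v_1\ge\dots\ge v_d$. The third derivatives of $\psi$ are $\mathbb E[X_iX_jX_k]$. Let $A_i$ be the matrix with these entries for $j,k\ge i$ and zeros elsewhere. By Cauchy–Schwarz and **F1**,
$$\|A_i\|_F^2=\mathbb E[X_i\,X^\top A_iX]\le2\sqrt{v_i\operatorname{tr}(A_i\Sigma A_i)}\le2v_i\|A_i\|_F.$$
Symmetry of the tensor gives $\|\nabla^3\psi\|_F^2\le3\sum_i\|A_i\|_F^2\le12\|\Sigma\|_F^2$.

Let $a_j$ be the squared norm of the degree-$j$ Hermite component of $m(Z)$, and let $G=\mathbb E\|\Sigma(Z)\|_F^2$. Then $R=\sum a_j$, $G=\sum ja_j$ and $\sum j(j-1)a_j\le12G$. Hence $G^2\le R\sum j^2a_j\le13RG$, which is the first claim.

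For $\eta>0$, the map $z\mapsto z+\eta m(z)$ is a diffeomorphism. Changing variables in $\mathbb Ee^{\psi(Z)}=1$ and applying Jensen's inequality gives
$$0\ge\mathbb E\Big[\psi(Z+\eta m)-\eta\langle Z,m\rangle-\tfrac{\eta^2}2\|m\|^2+\log\det(I+\eta\Sigma)\Big].$$
Convexity gives $\psi(Z+\eta m)\ge\psi(Z)+\eta\|m\|^2$. Gaussian integration by parts gives $\mathbb E\langle Z,m\rangle=\mathbb E\operatorname{tr}\Sigma$. Also $\log\det(I+\eta\Sigma)\ge\eta\operatorname{tr}\Sigma-\eta^2\|\Sigma\|_F^2/2$. Therefore
$$D\ge\eta R-\eta^2(R+G)/2\ge(\eta-7\eta^2)R.$$
Take $\eta=1/14$. ∎

### A.2 Proof of Theorem 4.1

Write $m_j,R_j,D_j$ for the quantities attached to $\pi_{\theta_j}$. Put $\psi_\theta=\log\big(p_\theta(x+Z)/\mathcal N(Z|0,I)\big)$ and $\psi_j=\psi_{\theta_j}$.

The function $f_j=\|m_j(x+Z)-x\|=\|\nabla\psi_j\|$ is 1-Lipschitz in $Z$. Gaussian concentration and a union bound give
$$\mathbb E\max_j\big(f_j-\sqrt{R_j}\big)^2\le Ch.\tag{1}$$
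By **F4** and Lemma A.1, with $t=1/112$,
$$\log\mathbb Ee^{t\psi_j}\le-tD_j+2t^2R_j\le-tD_j/2.\tag{2}$$
Consequently $\mathbb E\max_j(\psi_j+D_j/2)\le112h$.

Choose $\hat\jmath$ with $\pi_{\hat\theta}\le e\,\pi_{\theta_{\hat\jmath}}$. By **A3**, $\psi_{\hat\jmath}\ge\psi_\theta-2$ for every $\theta$. Taking expectations yields
$$\mathbb ED_{\hat\jmath}\le2D_\star+224h+4.$$
Again by **A3**, the posterior under $\hat\theta$ is at most $e^2$ times the posterior under $\theta_{\hat\jmath}$. Their KL divergence is then at most 2, so **F1** gives
$$\|\hat x-m_{\hat\jmath}(Y)\|\le2.\tag{3}$$
Combining (1), (3) and $R_{\hat\jmath}\le28D_{\hat\jmath}$ proves the upper bound.

For the converse, (2) gives $\mathbb P(\max_j\psi_j\ge-D_\star/4)\le e^{h-tD_\star/4}\le1/4$. Add the point mass at $x+u$, where $\|u\|^2=D_\star/4$. Its value of $\psi$ is $\langle u,Z\rangle-D_\star/8$, which is at least $-D_\star/8$ with probability $1/2$. Since $\sup_\theta\psi_\theta\le1+\max_j\psi_j$, the point mass is selected with probability at least $1/4$. The loss on that event is $D_\star/4$. ∎

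## B Covering the Means of Tilted Measures

Covering estimates for the closely related centroid bodies appear in Mendelson et al. (2019), and also follow from the mean-width bounds in arXiv:2612.43060. At the radius needed here, those estimates contain a power of $d$. We avoid it by adapting the recursive preconditioning of Kamath et al. (2019).

**Proposition B.1.** *Let $\mu$ be log-concave on $\mathbb R^d$ with mean zero and covariance $I$, and let $1\le q\le d$. Then $\mathcal M_q(\mu)\subset CqB$. Moreover, $\mathcal M_q(\mu)$ is covered by $\exp(C_1\ell^5q)$ balls of radius $C\sqrt{\ell q}$, where $C_1\ge1$ is absolute.*

*Proof.* For unit $u$, log-concavity gives $\int e^{c|\langle u,z\rangle|}\mathrm d\mu\le2$. This proves the inclusion.

Let $\mu'=\mu*\mathcal N(0,I)$ and $\Lambda=\Lambda_{\mu'}\ge\Lambda_\mu$. It suffices to cover $\mathcal M_q(\mu')$. Let $\mu'_\xi\propto e^{\langle\xi,\cdot\rangle}\mu'$ have covariance $V_\xi$, and put
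$$\Xi=\{\xi\in\operatorname{dom}\Lambda:\ \mathrm{KL}(\mu'_\xi\|\mu')\le q\}.$$

*Step 1: properties of the tilts.* We claim that, for an absolute $C_0$:

(a) every $\xi\in\Xi$ satisfies $\|\xi\|^2\le2q$ and $I\preceq V_\xi\preceq C_0q^2I$;

(b) for $\xi\in\Xi$, at most $q$ eigenvalues of $V_\xi$ exceed $C_0$;

(c) every $x\in\mathcal M_q(\mu')$ lies in $\sqrt{2q}\,V_\xi^{1/2}B$ for some $\xi\in\Xi$.

For (a), let $\mu_\xi$ be the corresponding tilt of $\mu$. Then $\mu'_\xi=\mu_\xi*\mathcal N(\xi,I)$ and $\mathrm{KL}(\mu'_\xi\|\mu')=\mathrm{KL}(\mu_\xi\|\mu)+\|\xi\|^2/2$. This gives the first two bounds. The variational formula gives $\int|\langle u,z\rangle|\,\mathrm d\mu'_\xi\le Cq$ for unit $u$. The $L^1$ and $L^2$ norms of a log-concave variable are comparable, so the last bound follows.

For (b), suppose that $k$ eigenvalues exceed $C_0$. Let $f$ and $g$ be the marginal densities of $\mu'_\xi$ and $\mu'$ on the corresponding eigenspace. Integrating $\sqrt{g(z)g(z_0)}\le g((z+z_0)/2)$ gives $\int\sqrt g\le2^k(\sup g)^{-1/2}$. Since $g$ has covariance $2I$, the Gaussian entropy bound gives $\sup g\ge c^k$. Jensen's inequality and **F3** now yield
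$$e^{-q/2}\le\int\sqrt{fg}\le\big(CC_0^{-1/4}\big)^k.$$
Thus $k\le q$ if $C_0$ is large enough.

For (c), an integrable log-concave function decays exponentially, so $\operatorname{dom}\Lambda$ is open. As $\mu'$ has full support, $\nabla\Lambda$ is a diffeomorphism onto $\mathbb R^d$ (Barndorff-Nielsen, 1978, Chapter 9). The convex function $\phi(t)=\Lambda^*(tx)$ has $\phi(0)=\phi'(0)=0$ and $\phi(1)\le q$. Hence $\phi''(t)\le2q$ for some $t\in(0,1)$. The tilt with mean $tx$ has divergence $\phi(t)\le q$ and satisfies $x^\top V_\xi^{-1}x=\phi''(t)$.

Set $\beta=6\kappa$, $\eta=1/(4\beta)$ and $a=\sqrt{4\beta C_0q}$. Suppose that $0\prec S\preceq2\beta V_\xi$ for some $\xi\in\Xi$. By (a) and (b), at most $q$ semi-axes of $\sqrt{2q}\,S^{1/2}B$ exceed $a$, and none exceeds $qa$. Therefore
$$\sqrt{2q}\,S^{1/2}B\ \text{ is covered by }(3q)^q\text{ balls of radius }2a.\tag{4}$$

*Step 2: refinement.* For $r\ge1$, call a subset of $\Xi$ an *$r$-cell* if a single matrix $S$ satisfies
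$$V_\xi/r\preceq S\preceq2\beta V_\xi$$
for all its elements. We show that, for $r\ge2$, an $r$-cell is a union of at most $\exp(C\ell^4q)$ many $(r/2)$-cells.

First use (a) and (4) to split the cell into $(3q)^q$ pieces, on each of which $\|S^{1/2}\xi-z_0\|\le2a$ for a fixed $z_0$. Work on one piece. Take $X\sim\mu'_\xi$, put $U=S^{-1/2}X$, and let $\mathbb P_\xi$ be the law of
$$O=U+S^{1/2}\xi+Z.$$
Let $\mathbb Q$ be the law of $S^{-1/2}X'+z_0+Z$ with $X'\sim\mu'$. Data processing gives $\mathrm{KL}(\mathbb P_\xi\|\mathbb Q)\le q+2a^2\le C\ell q$.

In the conditional law of $U$ given $O=o$, the tilt cancels against the shift $S^{1/2}\xi$. That law is proportional to $e^{-\|o-u\|^2/2}$ times the law of $S^{-1/2}X'$. Hence $F(o)=\operatorname{Cov}(U|O=o)$ does not depend on $\xi$, and $0\preceq F\preceq I$.

Put $M_\xi=\mathbb E_\xi F(O)$ and $\tilde V_\xi=S^{-1/2}V_\xi S^{-1/2}\preceq rI$. By **F2** and subadditivity under convolution, $O$ has Poincaré constant at most $\kappa r+1$. For a vector $e$, the function $\chi(o)=\mathbb E[\langle e,U\rangle|O=o]$ has gradient $F(o)e$. Since $F^2\preceq F$,
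$$e^\top\tilde V_\xi e=e^\top M_\xi e+\operatorname{Var}\chi(O)\le(2+\kappa r)\,e^\top M_\xi e.$$
Consequently
$$\tilde V_\xi/(3\kappa r)\preceq M_\xi\preceq\tilde V_\xi.\tag{5}$$

We next count the matrices $M_\xi$. Let $\bar F$ be the average of $F$ over $t$ independent observations. The matrix Hoeffding inequality (Tropp, 2012) gives
$$\mathbb P_\xi^{\otimes t}\big(\|\bar F-M_\xi\|\ge\eta/2\big)\le2de^{-t\eta^2/32}\le1/2$$
for $t=\lceil C\ell^3\rceil$. By data processing, the complementary event has $\mathbb Q^{\otimes t}$-probability at least $\frac14e^{-Ct\ell q}$. These events are disjoint for matrices $M_\xi$ at mutual distance at least $\eta$. A maximal such collection therefore has at most $\exp(C\ell^4q)$ members.

Split the piece by assigning to each $\xi$ a member $M$ with $\|M-M_\xi\|\le\eta$, and set
$$S'=\beta S^{1/2}(M+\eta I)S^{1/2}.$$
By (5),
$$2V_\xi/r\preceq S'\preceq\beta V_\xi+S/2\preceq2\beta V_\xi.$$
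Each new piece is thus an $(r/2)$-cell.

*Step 3: conclusion.* By (a), $\Xi$ is an $r$-cell with $S=I$, where $r$ is the first power of two above $C_0q^2$. After $O(\ell)$ refinements, it is a union of $\exp(C\ell^5q)$ many 1-cells. By (c), the ellipsoids $\sqrt{2q}\,S^{1/2}B$ of these cells cover $\mathcal M_q(\mu')$. Apply (4) to each of them. ∎

**Corollary B.2.** *For any log-concave $\mu$, $1\le q\le d$ and $1\le s\le k\le d$,*
$$w_{k,s}(\mathcal M_q(\mu))^2\le Cv_k(\mu)\big(\ell q+\ell^6q^2/s\big).\tag{6}$$
*In particular, if $v_k(\mu)\le\sqrt{q/k}$ and $q\le\delta\ell^{-4}k^{1/3}s^{2/3}$ with $\delta\le1$, then*
$$w_{k,s}(\mathcal M_q(\mu))^2\le C\sqrt\delta\,q.\tag{7}$$

*Proof.* First let $\mu$ have mean zero and covariance $I$. Put $q'=s/(4C_1\ell^5)$ and apply Proposition B.1 in three cases.

- If $q'<1$, use $\mathcal M_q\subset CqB$.
- If $q'\ge q$, use the covering of $\mathcal M_q$.
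- Otherwise, use the covering of $\mathcal M_{q'}$ and the inclusion $\mathcal M_q\subset(q/q')\mathcal M_{q'}$, which follows from convexity of $\Lambda_\mu^*$.

In each case $e_s(\mathcal M_q)^2\le C(\ell q+\ell^6q^2/s)$.

A general $\mu$ is a translate of the image of such a measure under $\operatorname{Cov}(\mu)^{1/2}$; if it is degenerate, add independent Gaussian coordinates. The set $\mathcal M_q$ transforms by the same map. Taking $E$ to be the span of the first $k-1$ eigenvectors proves (6). Substitution gives (7). ∎

## C Theoretical Analysis of the Optimal Regulariser

### C.1 Moreau–Yosida priors

The use of $W_\lambda$ as a coding cost is taken from Mourtada (2023). The averaging argument below combines Maurey's empirical method with a dyadic iteration in the spirit of Bourgain et al. (1989).

**Lemma C.1.** *Let $K$ be a convex set of diameter at most $\Delta$ in a Euclidean space of dimension at most $d$. Let $N\subset K$ be a $2\varepsilon$-net with $|N|\le2^s$, $s\ge1$, and let $Q=\operatorname{conv}N$. For all $x\in Q$ and $\lambda>0$,*
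$$\pi_{Q,\lambda}\ge e^{-q}\,\mathcal N(x,\lambda I),\qquad q=s+C\varepsilon\sqrt{s/\lambda}\,\log(3+d\Delta/\varepsilon).$$

*Proof.* The density of $\pi_{Q,\lambda}$ is $\sup_{a\in Q}\mathcal N(\cdot|a,\lambda I)/W_\lambda(Q)$. It suffices to prove $\log W_\lambda(Q)\le q$.

The midpoint of two points of $N$ lies in $K$. It therefore equals a point of $N$ plus an error of norm at most $2\varepsilon$. Let $\mathcal E$ be the set of these errors, so that $|\mathcal E|\le4^s$. By induction, every average of $2^i$ points of $N$ lies in $N+i\operatorname{conv}\mathcal E$. Random sampling shows that every point of $Q$ is within $2^{-i/2}\Delta$ of such an average. Thus
$$Q\subset N+i\operatorname{conv}\mathcal E+2^{-i/2}\Delta B.$$
The functional $W_\lambda$ is monotone, translation invariant and subadditive under unions. By **F5** and the Gaussian maximal inequality,
$$\log W_\lambda(Q)\le s+\lambda^{-1/2}\big(Ci\varepsilon\sqrt s+2^{-i/2}\Delta\sqrt d\big).$$
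Take the least $i\ge1$ with $2^{-i/2}\Delta\sqrt d\le\varepsilon$. ∎

### C.2 Proof of Theorem 4.2

*Upper bound.* The deficit of $\pi_T$ is the sum of its deficits on the blocks. For $x\in K$, the block $E_0$ contributes at most $\frac p2\log(1+(\operatorname{diam}T)^2)+\frac12$. The block $E_J^\perp$ contributes at most $p/2$.

On $F_j$, choose $x'\in Q_j$ within $2\sqrt p$ of $P_{F_j}x$. Since $s_j/\lambda_j=p$, Lemma C.1 with $\varepsilon=\sqrt p$ shows that the evidence on this block is at least $e^{-CLp}\mathcal N(\cdot|x',(1+\lambda_j)I)$. Moreover,
$$\mathrm{KL}\big(\mathcal N(P_{F_j}x,I)\,\|\,\mathcal N(x',(1+\lambda_j)I)\big)\le\tfrac14\lambda_j^2\dim F_j+2p\le3p,$$
because $\dim F_j<4^{j+1}p$. Each block therefore contributes at most $CLp$. Finally, $p\le2(1+\Psi(T))$, and $J\le CL$ because $\Psi(T)\le d$.

*Lower bound.* Suppose that $D(\pi,\cdot)\le p$ on $T$, where $p\ge1$. The density $p_\pi$ is log-concave by Prékopa's theorem. Hence $D(\pi,\cdot)$ is convex, and the bound extends to $K=\operatorname{conv}T$. The variational formula and Fenchel duality give
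$$D(\pi,x)\ge\sup_\xi\big\{\langle\xi,x\rangle-\Lambda_\pi(\xi)-\tfrac12\|\xi\|^2\big\}=\min_z\big\{\Lambda_\pi^*(z)+\tfrac12\|x-z\|^2\big\}.$$
Thus
$$K\subset\mathcal M_p(\pi)+\sqrt{2p}\,B.\tag{8}$$

Fix $x\in T$ and $k\le d$. Put $v=\min\{v_k(\pi),1\}$, and let $E$ be spanned by the first $k$ covariance eigenvectors. For $0<t\le1$, apply the variational formula to $y\mapsto-\frac t2\|P_E(y-x)\|^2$:
$$p\ge-\frac{tk}2+\frac k2\log(1+t)-\log\int\exp\Big(-\frac{t\|P_E(z-x)\|^2}{2(1+t)}\Big)\pi(\mathrm dz).$$
If $v>0$, **F3** bounds the integral by $2e^{-c_0tvk/4}$. Taking $t=c_0v/2$ gives $p\ge c_0^2kv^2/16-\log2$. So there is $q=Cp\ge p$ such that $v_k(\pi)\le\sqrt{q/k}$ whenever $k>q$.

Now let $s\le k\le d$. Either $k^{1/3}s^{2/3}\le\ell^4q$, or (7) and (8) give $w_{k,s}(K)^2\le Cp$. Therefore $\Psi(T)\le C\ell^4p$. ∎

## D Analysis of the Risk

### D.1 Proof of Theorem 4.4

The statement about $\hat x$ follows from the general one by (3). Suppose that the conclusion fails, and put $p=10^{-4}\rho^2$. By (1),
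$$\min_jR(\pi_j,x)\le C\big(\mathbb E\|\tilde x-x\|^2+h\big).$$
If $c$ is small, the $\omega$-average of the left side is at most $p/2$. Markov's inequality and the pigeonhole principle then give one prior $\pi$ and a set $T_1\subset\operatorname{supp}\omega$ such that $\omega(T_1)\ge e^{-h}/2$ and $R(\pi,\cdot)\le p$ on $T_1$.

Fix $x_0\in T_1$. By Lemma A.1 and Markov's inequality, some realisation $z$ of the noise satisfies both
$$\|\Sigma_\pi(x_0+z)\|_F^2\le39p,\qquad\int_{T_1}\|m_\pi(x+z)-x\|^2\,\omega(\mathrm dx)\le3p\,\omega(T_1).$$
Hence $\|m_\pi(x+z)-x\|\le\sqrt{6p}<\rho/20$ on a set $T_2\subset T_1$ with $\omega(T_2)\ge e^{-h}/4$.

Let $\nu=\nu_{x_0+z}$ and $q=2\rho^2$. Then $v_k(\nu)\le\sqrt{39p/k}\le\sqrt{q/k}$. Since $\|x-x_0\|\le2\rho$, **F1** gives $m_\pi(x+z)\in\mathcal M_q(\nu)$ for all $x\in T_2$. For small $c$, (7) yields
$$w_{k,\lfloor s/2\rfloor}(\mathcal M_q(\nu))<\rho/20.$$
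So $T_2$ lies within $\rho/10$ of a union of at most $2^{s/2}$ affine subspaces of dimension less than $k$. As $\omega$ is spread, $e^{-h}/4\le2^{s/2}e^{-s}$. This contradicts $1\le h\le cs$. ∎

### D.2 Proof of Theorem 4.5

In this proof, constants may depend on $\alpha$. By Lemma A.1 and Theorem 4.2, it suffices to bound $\Psi(T)$. Fix $s\le k\le d$, and put $u=k^{1/3}s^{2/3}$ and $j=\lfloor k/(C_2\ell)\rfloor$ for a large $C_2$. If $j=0$, then $u\lesssim1$.

Otherwise, apply Lemma C.1 to $T$ with $j$ in place of $s$, $\varepsilon=2Aj^{-1/\alpha}$ and $\lambda=\varepsilon^2/j$. As $\operatorname{diam}T/\varepsilon\le d^{1/\alpha}$, we obtain $q\le C\ell j\le k/2$. For $x\in Q$ and $\pi=\pi_{Q,\lambda}$ we have $\mathrm{KL}(\mathcal N(x,\lambda I)\|\pi)\le q$. Hence $T\subset\mathcal M_q(\pi)+2\varepsilon B$.

For every $k$-dimensional subspace $E$, the same lemma gives
$$\pi\{z:\|P_E(z-x)\|^2\le2\lambda k\}\ge e^{-q}/2>e^{-k}.$$
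By **F3**, $v_k(\pi)\le2\lambda/c_0$. Now (6) gives
$$w_{k,s}(T)^2\lesssim\varepsilon^2k/s\lesssim A^2u^{-3/2}k^{3/2-2/\alpha}.$$
We have $u\le k\le u^3$. The right side is therefore at most $A^2u^{-2/\alpha}$ when $\alpha\le4/3$, and at most $A^2u^{3-6/\alpha}$ when $\alpha>4/3$. Taking the minimum with $u$ and maximising gives the two rates.

For sharpness when $\alpha\le4/3$, take $T=[-1,1]^d$. The volumetric covering bound allows $A=Cd^{1/2+1/\alpha}$. Every estimator has worst-case risk at least $cd$, which has order $A^{2\alpha/(2+\alpha)}$.

When $\alpha>4/3$, take the $\ell_1$ ball of radius $d^{1/6}$. Schütt (1984) bounds the entropy numbers of the unit $\ell_1$ ball by $C\sqrt{\log(2d/j)/j}$ for $j\le d$, and by $C2^{-j/d}d^{-1/2}$ for $j\ge d$. This allows $A=Cd^{1/\alpha-1/3}$. Proposition 5.1 gives a risk $\gtrsim d^{1/3}$, which has order $A^{\alpha/(3-\alpha)}$. ∎

## E Proof of Proposition 5.1

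### E.1 Upper bounds

We first show that every centred log-concave $\pi$ satisfies
$$D(\pi,0)\le\kappa\,v_1(\pi)\operatorname{tr}\operatorname{Cov}(\pi).\tag{9}$$
The first step is a form of the data processing inequality of Klartag and Ordentlich (2025).

Let $X\sim\pi$ and $Y'=X+Z$. Put $f=\langle e,m_\pi\rangle$ and $\bar f(x)=\mathbb Ef(x+Z)$. Since $\nabla\bar f(x)=\mathbb E[f(x+Z)Z]$, **F2** gives $\operatorname{Var}\bar f(X)\le\kappa v_1\mathbb Ef(Y')^2$. Also $\mathbb Ef(Y')^2=\mathbb E[\langle e,X\rangle\bar f(X)]$. Applying Cauchy–Schwarz and summing over an orthonormal basis,
$$\mathcal I:=\mathbb E\|m_\pi(Y')\|^2\le\kappa v_1\operatorname{tr}\operatorname{Cov}(\pi).$$
The quantity $\mathcal I$ is the Fisher information of $Y'$ relative to $\mathcal N(0,I)$. The Gaussian logarithmic Sobolev and transport inequalities therefore give a coupling with a standard Gaussian $Z'$ such that $\mathbb E\|Y'-Z'\|^2\le\mathcal I$. With $\psi$ as in Lemma A.1, $\mathbb E\psi(Y')\ge0$ because it is a KL divergence. Convexity gives
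$$\mathbb E\psi(Z')\ge\mathbb E\psi(Y')+\mathbb E\langle m_\pi(Y'),Z'-Y'\rangle\ge-\mathcal I,$$
which proves (9).

By symmetry, $\pi_\theta\propto e^{-\theta g}$ is centred with covariance $\sigma^2I$. In both settings $\sigma\le Cb/(r\theta)$. For the Laplace prior this is immediate. For the nuclear norm, **F3** gives $\sigma\le C\theta^{-1}(d!\operatorname{vol}\{g\le1\})^{1/d}$. Urysohn's inequality gives $\operatorname{vol}\{g\le1\}^{1/d}\le C\sqrt n/d$, since an $n\times n$ Gaussian matrix has expected operator norm at most $2\sqrt n$.

The triangle inequality gives $\pi_\theta(z)\ge e^{-\theta g(x)}\pi_\theta(z-x)$. Together with (9), this shows that on $T$,
$$D(\pi_\theta,x)\le\theta r+C\ell\,d\,\big(b/(r\theta)\big)^4.$$
At $\theta=(db^4)^{1/5}/r\in[1,d]$, the right side is at most $C\ell d^{1/5}b^{4/5}$. Theorem 4.1 gives the same bound on the risk, both for this single prior and, by Remark 2, for the whole family.

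The Gaussian width of $T$ is at most $C\sqrt\ell\,b$. Sudakov's inequality therefore gives $e_j(T)^2\le C\ell b^2/j$. Applying Theorem 4.1 to point masses on a net, with $j=\lfloor\min\{h,b\}\rfloor$, gives a risk of at most $C\ell\max\{b,b^2/h\}$.

### E.2 Lower bounds

The set $T$ contains a cube $[-1,1]^{d'}$ with $d'\ge b/2$. In the matrix case, it is supported on $\lfloor r/\sqrt n\rfloor$ rows. Every estimator thus has worst-case risk at least $cb$. Put $t_0=\max\{b^{6/5}d^{-1/5},h\}$. It remains to prove a bound $\gtrsim b^2/t_0$, and we may assume that $t_0\le b/(C\ell^2)$ with $C$ large.

Let $\omega$ be the law of $x=\rho t^{-1/2}\sum_{i\le t}\epsilon_iu_i$, where $t\le d$ and the $\epsilon_i$ are independent signs. The orthonormal vectors $u_i$ are chosen at random as follows.

- For vectors, they are $t$ coordinate vectors sampled without replacement.
- For matrices, $t=jn$, and they are the matrices $o_ae_i^\top$ with $a\le j$ and $i\le n$. Here the $o_a$ are columns of a uniform random rotation and the $e_i$ are coordinate vectors.

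In both cases $x\in T$ provided that $\rho^2\le b^2/t$.

Let $P$ be an orthogonal projection of rank at most $k=\lfloor d/16\rfloor$, and put $\tau=\sum_i\|Pu_i\|^2$. Then $\mathbb E\tau\le t/16$ and $\mathbb P(\tau>t/2)\le2e^{-ct}$. For vectors, this is Hoeffding's inequality. For matrices, it is concentration on the rotation group, on which $\sqrt\tau$ is $\sqrt n$-Lipschitz. Conditionally on the $u_i$ with $\tau\le t/2$, the Hanson–Wright inequality gives
$$\mathbb P\big(\|Px\|^2\ge0.99\rho^2\big)\le2e^{-ct}.$$
Apply this with $P$ the projection onto the linear span of an affine subspace of dimension less than $k$. It follows that $\omega$ is $(k,ct,\rho)$-spread once $t$ exceeds an absolute constant.

Choose an admissible $t\in[C_3t_0,2C_3t_0]$ with $C_3$ large. This is possible in the matrix case because $t_0\ge n$. Put $\rho^2=c_3\ell^{-4}b^2/t$ with $c_3$ small. Since $t\ge b^{6/5}d^{-1/5}$, we have $b^2/t\le d^{1/3}t^{2/3}$, which gives the first condition of Theorem 4.4. The second follows from $h\le t_0\le b/(C\ell^2)$. The theorem gives a worst-case risk of at least $c\ell^{-4}b^2/t_0$. ∎
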